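# Legendre Functions from Inscribed Balls in Banach Spaces with Rotund Primal and Dual Norms

Claude

*Autonomous unpublished manuscript*

Borwein and Vanderwerff proved that if a Banach space has an equivalent strictly convex norm whose dual is strictly convex (resp. LUR), then each nonempty open convex set is the domain of a Legendre (resp. Fréchet-Legendre) function. A short proof is given, based on one explicit concave function. The same function yields their theorems on barriers and on closed domains under the original hypotheses. A similar device gives their converse results.

*Keywords:* Legendre function, essentially smooth, barrier function, regularized distance, $\beta$-differentiability

*2020 Mathematics Subject Classification:* 46B20, 46G05, 49J50, 52A41

## 1. Introduction

Bauschke, Borwein and Combettes [3] extended Rockafellar's functions of Legendre type [11] to real Banach spaces $X$. In their terminology, a proper lower semicontinuous (lsc) convex function $f$ is *essentially smooth* when $\partial f$ is single-valued and locally bounded on its domain. It is *essentially strictly convex* when $(\partial f)^{-1}$ is locally bounded on its domain and $f$ is strictly convex on convex subsets of $\operatorname{dom}\partial f$. A *Legendre* function has both properties.

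Throughout, $\beta$ is a *bornology*: an upward directed family of bounded symmetric sets that covers $X$ and is stable under scalar multiples. We call $f$ *$\beta$-differentiable* at $x$, with derivative $f'(x)\in X^*$, if
$$\frac{f(x+ty)-f(x)}{t}\to\langle f'(x),y\rangle\quad\text{as } t\downarrow0,$$
uniformly for $y$ in each member of $\beta$. Finite sets give Gateaux differentiability and bounded sets give Fréchet differentiability. An essentially smooth (resp. Legendre) function that is $\beta$-differentiable on $\operatorname{dom}\partial f$ is *essentially $\beta$-smooth* (resp. *$\beta$-Legendre*). A *barrier* on an open convex set $C$ is a function on $C$ that tends to $\infty$ as $d(x,C^c)\to0$. Finally, $f$ is *coercive* (resp. *supercoercive*) if $f(x)$ (resp. $f(x)/\|x\|$) tends to $\infty$ with $\|x\|$.

The main existence theorem of Borwein and Vanderwerff, stated in the abstract, is [4, Theorem 3.5(f)]. Their proof approximates the gauge of $C$ by a decreasing sequence of smooth functions obtained by infimal convolution. It then composes these with cut-off functions and sums a series. Strict convexity is added through an implicit function theorem for gauges and an averaging of norms, although this last stage can be bypassed for the theorem just quoted. Closed domains are treated by a second series with its own estimates [4, Theorem 3.1]. When the dual norm is locally uniformly rotund (LUR), a smooth barrier can also be obtained from the global approximation theorem of Azagra and Mudarra [2], which glues together infinitely many smooth approximations.

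Here we replace these limiting processes by the single function
$$s(x)=\sup\Big\{r-\frac{\|x-y\|^2}{r}\ :\ 0<r\le1,\ B(y,r)\subset C\Big\},\tag{1.1}$$
where $B(y,r)$ is an open ball and $C$ is scaled to contain $B(0,2)$. This function is concave, and near the boundary of $C$ it is comparable on $C$ to $d(x,C^c)$. It is smooth on $C$ provided distance functions to closed convex sets are smooth off those sets. The required functions are then $\|x\|^2-\log s(x)$ on $C$ and $\|x\|^2-2\sqrt{s(x)}$ on $\overline C$.

The use of squared distances to convex subsets of $C$, and the added term $\|x\|^2$, come from [4, Theorem 3.1]. Formula (1.1) is a Moreau-type envelope with a variable parameter, and $s$ plays the part of the regularized distances familiar in $\mathbb R^n$ [9], [12, Chapter VI].

The second section proves two known facts, and the third completes the proof of the main theorem. The fourth section is not needed for that proof. It recovers the remaining theorems of [4, §3] and answers [4, Question 3.8]. The finite dimensional universal barrier of [4, §4] is a separate topic and is not treated.

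## 2. Two Facts from Convex Analysis

We take the following textbook results for granted [10, Chapters 1–3]. A locally bounded convex function on an open convex set is continuous, and its subdifferential is nonempty and locally bounded. It is Gateaux differentiable exactly where it has a unique subgradient, and it is $C^1$ if it is Fréchet differentiable throughout. In Section 4 we also use that a proper lsc convex function on $X$ has a continuous affine minorant and is continuous on the interior of its domain.

The first fact is folklore; arguments of this kind are used for convex envelopes, see for example [6].

**Fact 2.1.** *Let $v:X\to\mathbb R$ be convex. Suppose $v\le u$, $v(x)=u(x)$, and $u$ is $\beta$-differentiable at $x$. Then $v$ is $\beta$-differentiable at $x$.*

**Proof.** For $t>0$ and $y\in X$,
$$u(x)-u(x-ty)\le v(x)-v(x-ty)\le v(x+ty)-v(x)\le u(x+ty)-u(x).$$
After division by $t$, both outer terms tend to $\langle u'(x),y\rangle$, uniformly on members of $\beta$. □

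Our smoothness hypothesis on the norm is that of [4, Theorem 3.1]:

> $(D_\beta)$ For each nonempty closed convex set $K$, the function $d(\cdot,K)$ is $\beta$-differentiable on $K^c$.

It makes $d(\cdot,K)^2$ $\beta$-differentiable on all of $X$, because $0\le d(x+y,K)^2\le\|y\|^2$ for $x\in K$. In particular, $\|\cdot\|^2$ is $\beta$-differentiable. The next fact is known ([1]; see also [5, Corollary VIII.3.16]), and its proof is brief.

**Fact 2.2.** *If the dual norm is strictly convex (resp. LUR), then $(D_\beta)$ holds for Gateaux (resp. Fréchet) differentiability.*

**Proof.** The function $d=d(\cdot,K)$ is convex and $1$-Lipschitz, so its subgradients have norm at most $1$. Fix $x\notin K$ and $\phi\in\partial d(x)$. Let $z\in X$ and $\psi\in\partial d(z)$. For $k\in K$ the subgradient inequality gives $\phi(x-k)\ge d(x)$ and $\psi(z-k)\ge d(z)$. Hence $(\phi+\psi)(x-k)\ge 2d(x)-2\|z-x\|$. Letting $\|x-k\|\to d(x)$, we obtain
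$$\|\phi+\psi\|\ge2-\frac{2\|z-x\|}{d(x)}.\tag{2.1}$$
For $z=x$, strict convexity of the dual norm forces $\psi=\phi$, so $d$ is Gateaux differentiable at $x$. If the dual norm is LUR, then (2.1) forces $\|\psi-\phi\|\to0$ as $z\to x$, and therefore
$$0\le d(z)-d(x)-\phi(z-x)\le(\psi-\phi)(z-x)=o(\|z-x\|).\qquad\square$$

## 3. Legendre Functions on Open and Closed Convex Sets

We first establish the properties of the function (1.1).

**Lemma 3.1.** *Assume $(D_\beta)$. Let $C$ be an open convex set containing $B(0,2)$, and write $\rho=d(\cdot,C^c)$. Then $s$ is concave and continuous on $X$, it is $\beta$-differentiable on $C$, and $s\le s(0)=1$. Moreover,*
$$s\ge\min\{1,\rho\}\ \text{ on } C,\qquad s\le2\rho\ \text{ on } X.\tag{3.1}$$

**Proof.** If $C=X$, then $\rho\equiv\infty$ and $s\equiv1$, so assume $C\ne X$. For $0<r<2$, the set
$$C_r=\{y:B(y,r)\subset C\}=\{y:\rho(y)\ge r\}$$
is closed and contains $0$. Taking the supremum in (1.1) over $y$ first gives
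$$s(x)=\sup_{0<r\le1}\Phi(x,r),\qquad\text{where}\quad\Phi(x,r)=r-\frac{d(x,C_r)^2}{r}.$$

Convexity of $C$ gives $(1-t)C_r+tC_q\subset C_{(1-t)r+tq}$ for $0\le t\le1$. Thus each $C_r$ is convex, and $d(x,C_r)$ is jointly convex in $(x,r)$. For $a\ge0$ and $r>0$, the function $a^2/r$ is jointly convex and increases with $a$. So $\Phi$ is concave on $X\times(0,2)$, and hence $s$ is concave. Since $1-\|x\|^2\le s(x)\le1$, it is continuous and $s(0)=1$.

The choice $r=\min\{1,\rho(x)\}$ proves the first inequality in (3.1). For the second, put $a=d(x,C_r)$. As $\rho$ is $1$-Lipschitz, $\rho(x)\ge r-a$, and so
$$\Phi(x,r)=2(r-a)-\frac{(r-a)^2}{r}\le2\rho(x).$$

Now let $x\in C$, so that $s(x)>0$. Because $\Phi(x,r)\le r$, the supremum can be restricted to $r\in[s(x)/2,1]$. The finite concave function $\Phi(x,\cdot)$ is continuous on $(0,2)$, so the supremum is attained at some $r$. For this $r$, the function $\Phi(\cdot,r)$ is $\beta$-differentiable, lies below $s$, and equals $s$ at $x$. Apply Fact 2.1 to $-s$. □

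**Theorem 3.2.** *Let $X$ be a Banach space satisfying $(D_\beta)$, and let $C\subset X$ be nonempty, open and convex. Then there are essentially $\beta$-smooth functions $f$ and $g$ such that:*

*(a) $\operatorname{dom}f=C$, $\operatorname{dom}g=\overline C$, and $g$ is continuous on $\overline C$;*

*(b) $\operatorname{dom}\partial f=\operatorname{dom}\partial g=C$;*

*(c) $f(x_n)$, $\|f'(x_n)\|$ and $\|g'(x_n)\|$ tend to $\infty$ whenever $x_n\in C$ and either $d(x_n,C^c)\to0$ or $\|x_n\|\to\infty$;*

*(d) if the norm of $X$ is strictly convex, then $f$ and $g$ are $\beta$-Legendre.*

**Proof.** After a translation and a dilation, $B(0,2)\subset C$. By Lemma 3.1, $0<s\le1$ on $C$ and $s=0$ on $\operatorname{bnd}C$. Define
$$f(x)=\|x\|^2-\log s(x)\quad(x\in C),\qquad g(x)=\|x\|^2-2\sqrt{s(x)}\quad(x\in\overline C),$$
with value $+\infty$ elsewhere. Both functions are convex, since $-\log t$ and $-2\sqrt t$ are convex and decreasing. Both are continuous on their domains and $\beta$-differentiable on $C$. The bounds $f\ge\|\cdot\|^2$ and $f\ge-\log(2\rho)$ give the claim about $f(x_n)$ in (c). It follows that $f$ is lsc, as is $g$, whose domain is closed.

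If $x\in\operatorname{bnd}C$ and $0<t<1$, concavity gives $s((1-t)x)\ge t$. Thus
$$\frac{g(x-tx)-g(x)}{t}\le-\frac2{\sqrt t}\to-\infty\quad\text{as }t\downarrow0,$$
so $\partial g(x)=\emptyset$. This completes (a) and (b). Both subdifferentials are locally bounded on $C$ by continuity, so $f$ and $g$ are essentially $\beta$-smooth.

Let $w$ be either $f$ or $g$, and let $x\in C$. Concavity gives $-\langle s'(x),x\rangle\ge s(0)-s(x)=1-s(x)\ge0$. Since $1/s\ge1/\sqrt s$ on $C$,
$$\|w'(x)\|\,\|x\|\ge\langle w'(x),x\rangle\ge2\|x\|^2+\frac{1-s(x)}{\sqrt{s(x)}}.$$
In particular $\|w'(x)\|\ge\|x\|$, and hence
$$\|w'(x)\|^2\ge2\|x\|^2+\frac{1-s(x)}{\sqrt{s(x)}}.$$
Together with $s\le2\rho$, this completes (c). It also shows that $(\partial w)^{-1}$ is bounded on bounded sets. If the norm is strictly convex, then $\|\cdot\|^2$ is a strictly convex function, so $w$ is too. This proves (d). □

Applied to the interior of a closed convex body, the assertions about $g$ give [4, Theorem 3.1]. Those about $f$ give [4, Corollary 3.4] and the main theorem [4, Theorem 3.5(f)], which are the two parts of the next result.

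**Corollary 3.3.** *Suppose $X$ has an equivalent norm whose dual is strictly convex (resp. LUR), and let $C\subset X$ be nonempty, open and convex.*

*(a) There is a continuous Gateaux differentiable (resp. $C^1$) convex function $f$ on $C$ such that $f(x)$ and $\|f'(x)\|$ tend to $\infty$ as $d(x,C^c)\to0$ and as $\|x\|\to\infty$.*

*(b) If that norm is itself strictly convex, then $C$ is the domain of a Legendre (resp. Fréchet-Legendre) function.*

**Proof.** The conclusions are unchanged by equivalent renorming, so Fact 2.2 and Theorem 3.2 apply. □

**Remark 3.4.** The last paragraph of [4] raises the problem of constructing an essentially smooth function that vanishes on the boundary of a general convex body. Under $(D_\beta)$, the function $-2\sqrt s$ on $\overline C$ does this, since the proof of essential smoothness for $g$ did not need the term $\|x\|^2$. We make no such claim for spaces that are only assumed to have a smooth norm.

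## 4. Gauges and Converse Results

The other theorems of [4, §3] do not assume $(D_\beta)$. They pass from smooth functions to smooth gauges by an implicit function theorem, which in turn rests on a Šmulyan-type criterion. Both tools can be replaced by optimizing over one real parameter and using Fact 2.1, as in Lemma 3.1. The formula we use is classical: it is Amemiya's expression for the Orlicz norm [7]; see also [11, §5].

A *gauge* is a nonnegative sublinear function, and $\mu_D(x)=\inf\{r>0:x/r\in D\}$. As usual, a norm is called $\beta$-differentiable if it is so away from $0$.

**Lemma 4.1.** *Let $h:X\to[0,\infty]$ be lsc, convex and supercoercive, with $0$ interior to $D=\operatorname{dom}h$. Then*
$$p_n(x)=\inf_{r>0}\ r\Big(1+\frac1n h(x/r)\Big),\qquad n=1,2,\dots,$$
*are continuous gauges decreasing pointwise to $\mu_D$, and $N(x)=p_1(x)+p_1(-x)$ is an equivalent norm. Moreover:*

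*(a) if $h$ is essentially $\beta$-smooth, then $p_n$ and $N$ are $\beta$-differentiable away from $0$;*

*(b) if $h$ is strictly convex on $D$, then $N$ is a strictly convex norm.*

**Proof.** Put $H=1+h/n$. The function $rH(x/r)$ is convex and positively homogeneous in $(x,r)$, so $p_n$ is sublinear. As $H\ge1$ is supercoercive, $H\ge c\|\cdot\|$ for some $c>0$, whence $c\|\cdot\|\le p_n\le H$. Since $H$ is bounded near $0$, $p_n$ is continuous and $N$ is an equivalent norm. Interchanging the infima over $n$ and $r$ shows that $p_n\downarrow\mu_D$.

For $x\ne0$, the lsc function $r\mapsto rH(x/r)$ tends to $\infty$ at both ends of $(0,\infty)$, so it has a minimizer $r$.

(a) At $z=x/r$ we have $p_n(z)=H(z)$. Since $p_n\le H$, it follows that $\emptyset\ne\partial p_n(z)\subset\partial H(z)$. Thus $H$ is $\beta$-differentiable at $z$. By Fact 2.1 so is $p_n$, and by homogeneity $p_n$ is $\beta$-differentiable at $x$.

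(b) Take $n=1$. Suppose $N(x+y)=N(x)+N(y)$ with $x,y\ne0$, and let $r,q$ be minimizers for $x,y$. Then
$$rH(x/r)+qH(y/q)=p_1(x)+p_1(y)=p_1(x+y)\le(r+q)H\Big(\frac{x+y}{r+q}\Big).$$
Strict convexity forces $x/r=y/q$. □

The next result contains parts (a)–(e) of [4, Theorem 3.5]. The averaging argument in (c) is the one used there, and goes back to John and Zizler [8].

**Theorem 4.2.** *Let $X$ be a Banach space.*

*(a) If some essentially $\beta$-smooth function on $X$ has a bounded domain with nonempty interior, then $X$ has an equivalent $\beta$-differentiable norm. If the function is also Legendre and its domain is open, this norm can be taken strictly convex.*

*(b) If some lsc function on $X$ is strictly convex on its domain, and is finite and continuous at a point, then $X$ has an equivalent strictly convex norm.*

*(c) Suppose $X$ has an equivalent strictly convex norm and each nonempty open convex set is the domain of an essentially $\beta$-smooth function. Then each such set is the domain of a $\beta$-Legendre function.*

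**Proof.** (a), (b) Translate so that $0$ is interior to the domain, and subtract a continuous affine minorant. In (b), also add $\|\cdot\|^2$. The resulting function is nonnegative and supercoercive, so Lemma 4.1 applies. For the second claim in (a), note that a Legendre function with open domain is subdifferentiable throughout that domain, hence strictly convex on it.

(c) Let $\|\cdot\|$ be strictly convex. Apply Lemma 4.1 to a nonnegative essentially $\beta$-smooth function with domain $B(0,1)$. Then $p_n\downarrow\|\cdot\|$, and the $p_n\le p_1$ have a common Lipschitz constant. Each $p_n^2$ is $\beta$-differentiable on $X$. By the Weierstrass test applied to difference quotients, so is $Q=\sum_{n\ge1}2^{-n}p_n^2\ge\|\cdot\|^2$.

If $Q$ were affine on a nontrivial segment, each $p_n^2$ would be affine there. Then each convex function $p_n$ would be constant there, and so would $\|\cdot\|$, which is impossible. Thus $Q$ is strictly convex.

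If $f$ is essentially $\beta$-smooth with open domain $C$, then so is $w=f+Q$, which is also strictly convex and supercoercive. For a fixed $x_0\in C$, the inequality $w(x)-w(x_0)\le\|w'(x)\|\,\|x-x_0\|$ now shows that $(\partial w)^{-1}$ is bounded on bounded sets. □

The first assertion of (a) needs neither an open domain nor uniform blow-up of the derivative at the boundary. It therefore answers the first half of [4, Question 3.8] affirmatively. The second half asks for a function with such uniform blow-up on some bounded convex body, and $-\log(1-N^2)$ on $\{N<1\}$ is one.

We finish with the characterization in [4, Theorem 3.3]. The last implication is a streamlined form of the original argument.

**Theorem 4.3.** *For an open convex set $C\ni0$ in a Banach space $X$, the following are equivalent.*

*(a) There is a $\beta$-differentiable convex function $f$ on $C$ such that $f(x)$ and $\|f'(x)\|$ tend to $\infty$ as $d(x,C^c)\to0$ and as $\|x\|\to\infty$.*

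*(b) $C$ carries a coercive $\beta$-differentiable convex barrier.*

*(c) $X$ has an equivalent $\beta$-differentiable norm, and $\mu_C$ is the decreasing pointwise limit of continuous gauges $\mu_n$, each $\beta$-differentiable where it is nonzero.*

*(d) $X$ has an equivalent $\beta$-differentiable norm, and $\mu_C$ is the decreasing pointwise limit of $\beta$-differentiable convex functions $f_n$ that are bounded on bounded sets.*

**Proof.** (a) $\Rightarrow$ (b) is immediate.

(b) $\Rightarrow$ (c): Extend the barrier $f$ by $+\infty$. It is lsc, because it has a subgradient at each point of $C$ and tends to $\infty$ at the boundary. Being convex and coercive, it grows at least linearly. So $h=e^f$ is supercoercive and essentially $\beta$-smooth, and Lemma 4.1 applies.

(c) $\Rightarrow$ (d): Since $\mu_n$ is Lipschitz, $\mu_n^2$ is $\beta$-differentiable at its zeros as well. Take $f_n=(\mu_n^2+1/n)^{1/2}$.

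(d) $\Rightarrow$ (a): Using the $\beta$-differentiable norm and writing $t_+=\max\{t,0\}$, put
$$f(x)=\|x\|^2+\sum_{n\ge1}\big(1-n(1-f_n(x))\big)_+^2\qquad(x\in C).$$
Each point of $C$ has a neighborhood on which $f_m<\alpha$ for some $m$ and some $\alpha<1$. All terms with $n\ge\max\{m,1/(1-\alpha)\}$ vanish there. Hence $f$ is finite, convex and $\beta$-differentiable on $C$.

As $d(x,C^c)\to0$ we have $\mu_C(x)\to1$, because $\mu_C$ is Lipschitz and is at least $1$ off $C$. Since $f_n\ge\mu_C$, each term of the series then has lower limit at least $1$, so $f(x)\to\infty$. Also $f(x)\ge\|x\|^2$. Finally,
$$f(x)-f(0)\le\|f'(x)\|\,\|x\|\le\|f'(x)\|\sqrt{f(x)},$$
so $\|f'(x)\|\to\infty$ whenever $f(x)\to\infty$. □
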